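# A Short Proof of the Regret Bound for a Near-Optimal Bidding Strategy Under a Local Slope Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short, self-contained proof that the bidding algorithm of Tunuguntla and Hoban (2021) has expected regret $O(\sqrt{N\log N})$ over $N$ second-price auctions. Auctions are i.i.d., prices are bounded, values have finite mean, and the budget is proportional to $N$. Expected spending must cross the per-auction budget with slope of magnitude at least $a>0$, and the algorithm's learning parameter must satisfy $\mu\le 2a$. The proof consists of an exact identity for spending, one telescoping sum, and weak duality. It needs no concentration inequality, smoothness assumption, or a priori bound on the iterates. The same calculation gives regret $O(\sqrt N)$ when $\mu<2a$. The restriction on $\mu$ cannot be relaxed: for each $\mu>2a$, we give an instance with regret $\Omega(N^{1-a/\mu})$.

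**Keywords:** budget pacing, online knapsack problems, real-time bidding, regret, stochastic approximation

&nbsp;

Display advertising is sold through millions of auctions, and an advertiser with a fixed budget must bid in each without knowing what later ones will offer. Tunuguntla and Hoban (2021; TH hereinafter) propose dividing each impression's value by a multiplier that is learned from past spending. Their main result, Theorem 2, states that over $N$ auctions this rule gives up only $O(\sqrt{N\log N})$ in expected value relative to an oracle that knows every value and price in advance.

TH reach this bound through two high-probability estimates. The first keeps the multiplier near its optimum at all auctions simultaneously. The second shows that the budget lasts almost to the end of the campaign.

In this article, we show that neither estimate is needed. The update rule, once rearranged, expresses cumulative overspending exactly in terms of the multiplier's errors. Regret is therefore bounded by a linear function of the expected absolute errors, and one telescoping sum controls them all. The whole proof takes about a page and invokes no result from the bidding or stochastic approximation literature.

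We keep TH's algorithm, hard budget, oracle, and rate. Their main text assumes randomly arriving auctions and bounded prices but states no condition linking the learning parameter $\mu$ to the distribution. Their proofs are in a Web Appendix to which we did not have access, so our comparisons are with the main text. We assume i.i.d. auctions, bounded prices, values with finite mean, and a budget proportional to $N$. We also assume that expected spending has slope of magnitude at least $a$ at the optimal multiplier and that $\mu\le 2a$. Some condition of this kind is unavoidable, because we show that the bound can fail for every $\mu>2a$.

We first review related analyses and describe the problem. We then state the results and examine the role of $\mu$. Appendix A contains the complete proof of the regret bound, and Appendix B contains extensions on which that proof does not depend.

## Background and Related Literature

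### Budget Pacing and the Knapsack Problem

Balseiro and Gur (2019) pace a budget by adjusting a multiplier in response to spending. Li, Sun, and Ye (2020) and Balseiro, Lu, and Mirrokni (2023) prove $O(\sqrt N)$ guarantees for related dual descent methods with steps of order $N^{-1/2}$. The latter proof is short and needs no slope condition, but it concerns a different algorithm. Its bound contains the reciprocal of the step size, which would be of order $N$ for steps as small as TH's final ones. Gao et al. (2024) study the limitations of such small steps. Lyu (2026) obtains logarithmic regret under nondegeneracy conditions by tracking the remaining budget and enlarging the steps late in the horizon.

We borrow two ideas from this literature. One is to read overspending from the dual iterates, as Li, Sun, and Ye do. The other is to split regret into decision errors, unspent budget, and missed auctions, as Li and Ye (2022) do. Li and Ye, like Lyu, charge each decision the *square* of the multiplier's error, which requires regularity of the distribution. At TH's rate, the *absolute* error suffices, and that charge is valid on every sample path.

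### Stochastic Approximation

TH's update is a Robbins and Monro (1951) recursion with step $1/(\mu n)$, written in averaged form. Equivalences of this type are familiar in online learning (McMahan 2011). The threshold $\mu=2a$ for the convergence rate of such recursions is classical (Chung 1954), and telescoping with weights proportional to $n$ appears in Lacoste-Julien, Schmidt, and Bach (2012).

When the restoring drift is bounded, it is natural to use a potential that is quadratic near the optimum and exponential far from it. This idea appears in Gadat and Panloup (2017), Costa and Gadat (2020), and Zhang et al. (2025). The piecewise potential of Zhang et al. is the closest precedent for our Lemma 1. Their analysis is multidimensional and assumes a Lipschitz gradient. We use the hyperbolic cosine, long familiar from balancing games (Spencer 1977), for which the drift condition reduces to a half-angle identity.

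Our contribution is to combine these ideas into a direct proof. One estimate, valid at stopping times, handles both learning and pacing, so the argument has no burn-in period or exceptional event.

## Problem Setup and Algorithm

### Defining the Advertiser's Problem

The advertiser faces $N$ auctions with budget $B=\rho N$, where $\rho>0$ is fixed. In auction $n$, the impression has value $v_n$ and the highest competing bid is $w_n$. Winning yields $v_n$ and costs $w_n$.

**Assumption 1.** The pairs $(v_n,w_n)$ are i.i.d. copies of a pair $(v,w)$ with $v\ge0$, $\mathbb E[v]<\infty$, and $0\le w\le\overline w$.

Expected spending per auction at multiplier $\lambda$ is the nonincreasing function
$$s(\lambda)=\mathbb E[w\,1(v>\lambda w)].$$
TH define the optimal multiplier $\lambda^*$ by equating this quantity to $\rho$. We require that the crossing not be flat.

**Assumption 2.** There are $\lambda^*\ge0$ and $a,\delta>0$ such that, for $0<t\le\delta$,
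$$s(\lambda^*-t)\ge\rho+at\qquad\text{and}\qquad s(\lambda^*+t)\le\rho-at.$$

This assumption is local and allows $s$ to jump. It holds if the dual function $\rho\lambda+\mathbb E[(v-\lambda w)^+]$ is $a$-strongly convex near a minimizer $\lambda^*>0$. It also holds, with $2a>\mu$, whenever $s(\lambda^*)=\rho$ and $s'(\lambda^*)<-\mu/2$.

### The Algorithm

Fix $\mu>0$ and any starting value $\lambda_1$. The advertiser bids $v_n/\lambda_n$. The outcome, cost, and cumulative cost are
$$x_n=1(v_n>\lambda_nw_n),\qquad c_n=x_nw_n,\qquad C_n=\sum_{i=1}^nc_i.\tag{1}$$
TH's update is
$$\lambda_{n+1}=\frac1n\sum_{i=1}^n\lambda_i-\frac1\mu\left(\rho-\frac{C_n}{n}\right).\tag{2}$$

Should $\lambda_n\le0$ occur, we continue to use Equation 1, which is the Lagrangian rule from which TH derive their bid. It amounts to bidding above $\overline w$ for any impression of positive value. A literal negative bid would lose, lower the multiplier further, and never win again. Appendix B shows that the regret bound also holds if Equation 2 is instead clipped to an interval around $\lambda^*$.

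Bidding stops after auction
$$T=\min\{n\ge0:\ n=N\ \text{ or }\ B-C_n<\overline w\},$$
so $C_T\le B$. The campaign earns $V=\sum_{n=1}^Tx_nv_n$. For the analysis, we let Equations 1 and 2 run for all $n$, although nothing is bought after $T$.

### Motivating the Proof

Let $\varepsilon_n=\lambda_n-\lambda^*$. Multiplying Equation 2 by $\mu n$ gives
$$C_n-\rho n=\mu\left(n\varepsilon_{n+1}-\sum_{i=1}^n\varepsilon_i\right),\tag{3}$$
which also holds for $n=0$. Subtracting consecutive instances gives
$$\varepsilon_{n+1}=\varepsilon_n+\frac{c_n-\rho}{\mu n}.\tag{4}$$
Equation 4 will show that the errors are small, and Equation 3 converts small errors into accurate pacing. The only quantity we need to estimate is
$$Q=T|\varepsilon_{T+1}|+\sum_{n=1}^N|\varepsilon_n|.$$

## Analysis

In this section, we bound $\mathbb E[Q]$, relate pacing to $Q$, and state the regret bound. The proofs are in Appendix A. Stopping times refer to the history of the pairs $(v_n,w_n)$, and $H_m=\sum_{n=1}^m1/n\le1+\log m$. Constants may depend on the distribution, $\overline w$, $\rho$, $a$, $\delta$, $\mu$, and $\lambda_1$, but not on $N$.

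### Proving Convergence

**Lemma 1.** Suppose Assumptions 1 and 2 hold and $\mu\le2a$. There is a constant $K$ such that, for every $m\ge1$ and every stopping time $\tau$ with $0\le\tau\le m$,
$$\mathbb E\big[\tau|\varepsilon_{\tau+1}|\big]\le K\sqrt{mH_m}.$$

Lemma 1 controls both parts of $Q$. Taking $\tau=T$ and $m=N$ bounds the first. Taking $\tau=m$ gives $\mathbb E|\varepsilon_{m+1}|\le K\sqrt{H_m/m}$, which bounds the second. Because $\sum_{m\le N}m^{-1/2}\le2\sqrt N$,
$$\mathbb E[Q]\le|\varepsilon_1|+3K\sqrt{NH_N}.\tag{5}$$

### Oracle and Regret

As in TH, the oracle sees the whole campaign and may buy fractions of impressions. It earns
$$V^*=\max\left\{\sum_{n=1}^Nq_nv_n:\ q\in[0,1]^N,\ \sum_{n=1}^Nq_nw_n\le B\right\}.$$
The expected total regret is $R_N=\mathbb E[V^*-V]$.

### Proving Appropriate Pacing

**Lemma 2.** On every sample path, both $B-C_T$ and $\rho(N-T)$ are at most $\overline w+\mu Q$.

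Lemma 2 covers the two ways a campaign can be badly paced: ending with money unspent and running out of money early.

### Proving Regret Bounds

**Theorem 1 (TH's Theorem 2).** Suppose Assumptions 1 and 2 hold and $\mu\le2a$. For every starting value $\lambda_1$,
$$R_N=O\big(\sqrt{N\log N}\big).$$

Intuitively, an auction decided differently under $\lambda_n$ and $\lambda^*$ is nearly a tie, so the decision costs at most $\overline w|\varepsilon_n|$. All other losses come from pacing. Regret is thus at most a constant multiple of $1+\mathbb E[Q]$.

## Choosing the Learning Parameter

The next result shows what happens on either side of $\mu=2a$.

**Theorem 2.**

(a) If Assumptions 1 and 2 hold and $\mu<2a$, then $R_N=O(\sqrt N)$.

(b) Let $\mu>2a>0$. Take $w=\overline w=1$, $\rho=1/2$, and $v$ uniform on $[1,1+1/a]$. Assumptions 1 and 2 hold with $\delta=1/(2a)$ and $\lambda^*=1+\delta$. For every $\lambda_1>\lambda^*$,
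$$\liminf_{N\to\infty}\frac{R_N}{N^{1-a/\mu}}>0.$$

Part (a) removes the logarithm, in particular for the customary choice $\mu=a$. In part (b), the exponent exceeds $1/2$. The regret bound therefore cannot hold for all $\mu>0$, and the factor 2 in Theorem 1 cannot be increased. This is consistent with TH's practical advice to keep $\mu$ small.

## Conclusion

We proved TH's regret bound under Assumptions 1 and 2 for all $\mu\le2a$, the largest range of $\mu$ those assumptions permit. The proof is short because the update rule already records cumulative spending exactly, and because first moments of the errors suffice at this rate.

The result has limitations. Our constants are not optimized and can be very large when $\mu\delta$ is small relative to $\overline w$, so they do not explain the performance TH observe in finite campaigns. We bypass TH's two high-probability statements and do not reprove them. We also do not address their equilibrium result or their method for learning impression values.

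## Appendix A: Proof of the Regret Bound

Write $\mathbb E_n$ for expectation given the first $n-1$ auctions, so that $\mathbb E_n[c_n]=s(\lambda_n)$.

**Proof of Lemma 1.** Put $u_n=2\varepsilon_n/\delta$ and $\psi_n=\cosh u_n-1$. Assumption 2 implies $\rho<\overline w$, so Equation 4 gives $|u_{n+1}-u_n|\le L/n$ with $L=2\overline w/(\delta\mu)$. In particular, each $\psi_n$ is a bounded random variable. Taylor's theorem and $\cosh(u+t)\le e^{|t|}\cosh u$ give
$$\psi_{n+1}\le\psi_n-\frac{2(\rho-c_n)}{\delta\mu n}\sinh u_n+\frac A{n^2}(1+\psi_n),\qquad A=\tfrac12L^2e^L.$$

By Assumption 2 and the monotonicity of $s$, if $\varepsilon_n\ne0$ then $\rho-s(\lambda_n)$ has the sign of $\varepsilon_n$ and magnitude at least $a\min(|\varepsilon_n|,\delta)\ge a\delta\tanh(|u_n|/2)$. Hence
$$(\rho-s(\lambda_n))\sinh u_n\ge a\delta\tanh(u_n/2)\sinh u_n=a\delta\,\psi_n,$$
which is also true when $\varepsilon_n=0$. Combining the two displays,
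$$\mathbb E_n[\psi_{n+1}]\le\left(1-\frac{2a}{\mu n}\right)\psi_n+\frac A{n^2}(1+\psi_n).\tag{A1}$$
Dropping the negative term shows that $\mathbb E[1+\psi_n]$ grows by a factor of at most $1+A/n^2$ at step $n$. Thus, for all $n$,
$$\mathbb E[1+\psi_n]\le M:=e^{2A}\cosh u_1.\tag{A2}$$

Now use $\mu\le2a$. Multiplying Equation A1 by $n$ gives
$$\mathbb E_n\big[n\psi_{n+1}-(n-1)\psi_n\big]\le\frac An(1+\psi_n).$$
Multiply by $1(\tau\ge n)$, which is determined by the first $n-1$ auctions, take expectations, and sum over $n\le m$. The left side telescopes, leaving
$$\mathbb E[\tau\psi_{\tau+1}]\le AMH_m.$$
Because $\varepsilon_n^2\le\delta^2\psi_n/2$ and $\tau\le m$, we obtain $\mathbb E[\tau^2\varepsilon_{\tau+1}^2]\le K^2mH_m$ with $K^2=\delta^2AM/2$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Lemma 2.** By Equation 3, the two quantities differ by $|C_T-\rho T|\le\mu Q$. By the stopping rule, either $\rho(N-T)=0$ or $B-C_T<\overline w$. ∎

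**Proof of Theorem 1.** Let $r_n=v_n-\lambda^*w_n$. Because $\lambda^*\ge0$, any allocation $q$ available to the oracle satisfies
$$\sum_{n=1}^Nq_nv_n\le\lambda^*B+\sum_{n=1}^Nr_n^+,\qquad\text{whereas}\qquad V=\lambda^*C_T+\sum_{n=1}^Tx_nr_n.$$
Since $x_n=1(r_n>\varepsilon_nw_n)$, the difference $r_n^+-x_nr_n$ vanishes unless $r_n$ lies between $0$ and $\varepsilon_nw_n$. In that case it is at most $|r_n|\le\overline w|\varepsilon_n|$. Using $r_n^+\le v_n$ for $n>T$, we get
$$V^*-V\le\lambda^*(B-C_T)+\sum_{n=1}^Nv_n1(T<n)+\overline wQ.$$
The event $\{T<n\}$ is independent of $v_n$, so the sum has expectation $\mathbb E[v]\,\mathbb E[N-T]$. Lemma 2 now gives
$$R_N\le\left(\lambda^*+\frac{\mathbb E[v]}\rho\right)\big(\overline w+\mu\,\mathbb E[Q]\big)+\overline w\,\mathbb E[Q],\tag{A3}$$
and Equation 5 completes the proof. ∎

## Appendix B: Extensions

Equations A1–A3 were derived without using $\mu\le2a$, so they hold for every $\mu>0$.

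**Proof of Theorem 2(a).** Let $\kappa=\min(2a/\mu,2)\in(1,2]$. Bernoulli's inequality gives $n^\kappa(1-\kappa/n)\le(n-1)^\kappa$. Multiply Equation A1 by $n^\kappa$ and telescope as before to obtain
$$\mathbb E[\tau^\kappa\psi_{\tau+1}]\le AM\sum_{n=1}^mn^{\kappa-2}=O(m^{\kappa-1}).$$
Because $\tau^2\le m^{2-\kappa}\tau^\kappa$, we have $\mathbb E[\tau^2\varepsilon_{\tau+1}^2]=O(m)$. The derivation of Equation 5 then gives $\mathbb E[Q]=O(\sqrt N)$, and Equation A3 applies. ∎

**Proof of Theorem 2(b).** Here $\rho-s(\lambda^*+t)=at$ for $|t|\le\delta$, which verifies Assumption 2. Also, $\rho-s(\lambda^*+t)\le at$ for all $t\ge0$. Put
$$\gamma=\frac a\mu<\frac12,\qquad P_n=\prod_{i=1}^{n-1}\left(1-\frac\gamma i\right),\qquad Z_n=\frac{\varepsilon_n^+}{P_n}.$$
Then $P_n\sim pn^{-\gamma}$ for some $p>0$. Equation 4 gives $\mathbb E_n[\varepsilon_{n+1}^+]\ge(1-\gamma/n)\varepsilon_n^+$, so $Z_n$ is a submartingale. Equations A1 and A2, together with $1-2\gamma/n\le(1-\gamma/n)^2$, give
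$$\frac{\mathbb E[\psi_{n+1}]}{P_{n+1}^2}\le\frac{\mathbb E[\psi_n]}{P_n^2}+\frac{AM}{n^2P_{n+1}^2}.$$
The last term is $O(n^{2\gamma-2})$ and hence summable, so $Z_n$ is bounded in $L^2$. An $L^2$-bounded submartingale converges almost surely and in mean. Its limit $Z$ therefore satisfies $\mathbb E[Z]\ge\varepsilon_1>0$.

On the event $\{Z>0\}$, we have $\varepsilon_n\sim pZn^{-\gamma}$, and Equation 3 yields
$$B-C_N\sim\frac{\mu p\gamma}{1-\gamma}\,Z\,N^{1-\gamma}.$$
The oracle can copy the algorithm's purchases and spend the remaining $B-C_T$ on the other impressions. These cost $N-C_T\ge B-C_T$ in total, and each is worth at least its cost. Thus $V^*-V\ge B-C_T\ge(B-C_N)^+$, and Fatou's lemma proves the claim. ∎

**Clipping the multiplier.** Let $I$ be a closed interval that contains $\lambda_1$ and has $\lambda^*$ in its interior. Call the right side of Equation 2 $z_{n+1}$, and let $\lambda_{n+1}$ be the point of $I$ nearest to it. Theorem 1 holds for this variant under the same hypotheses.

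To see this, set $z_1=\lambda_1$ and shrink $\delta$ so that $[\lambda^*-\delta,\lambda^*+\delta]\subseteq I$. Equation 4 becomes
$$z_{n+1}=y_n+\frac{c_n-\rho}{\mu n},\qquad y_n=\frac{(n-1)z_n+\lambda_n}{n}.$$
The point $y_n$ lies between $\lambda_n$ and $z_n$. Thus $y_n-\lambda^*$ and $\varepsilon_n$ have the same sign and the same value of $\min(|\cdot|,\delta)$, and
$$|\varepsilon_n|\le|y_n-\lambda^*|\le|z_n-\lambda^*|.$$
Write $\Psi(z)=\cosh(2(z-\lambda^*)/\delta)-1$. Expanding around $y_n$ as in Appendix A, and then using $\mu\le2a$ and $\Psi(y_n)\le\Psi(z_n)$, gives
$$\mathbb E_n[\Psi(z_{n+1})]\le\left(1-\frac1n\right)\Psi(z_n)+\frac A{n^2}\big(1+\Psi(z_n)\big).$$
Lemma 1 therefore holds for $z_n-\lambda^*$. Equation 3 holds with $z_{n+1}-\lambda^*$ in place of $\varepsilon_{n+1}$. The proofs of Lemma 2 and Theorem 1 then apply with $Q$ computed from $z_n-\lambda^*$. ∎
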